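# Adaptive group testing within four tests of the Shannon code length, for every defective set, under small independent priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose items are defective independently, with known probabilities that are all at most a small absolute constant $p_0$. We construct a deterministic adaptive algorithm that identifies every defectivity vector $\mathbf u$ in at most $\log_2(1/P(\mathbf u))+4$ noiseless tests. In particular, the expected number of tests is within 4 of the entropy, and any $K\le p_0n$ defectives among $n$ items can be found in $\log_2\binom nK+\frac12\log_2K+5.5$ tests in the worst case. We do not compute $p_0$, and we make no claim about running time.

## 1 Pointwise Redundancy

**Definition 1.1** (Probabilistic Group Testing). *Each of $n$ items is defective independently, item $i$ with known probability $p_i$. A test on a set is positive if the set is* contaminated *(contains a defective) and negative if it is* clean. *An algorithm must identify the defectivity vector $\mathbf u$ without error. We write $P(\mathbf u)$ for the probability of $\mathbf u$ and $T(\mathbf u)$ for the number of tests used on it.*

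Here $\log$ is to base 2. The *mass* of a set is the sum of its $p_i$, the total mass is $\mu$, and $H$ is the entropy of $P$.

**Condition 1.** *The priors are $p_0$-small if $0<p_i\le p_0$ for every $i$.*

**Theorem 1.1.** *There is an absolute constant $p_0>0$ such that, for every $n$ and all $p_0$-small priors, some deterministic adaptive algorithm satisfies*

$$T(\mathbf u)\le\log\frac1{P(\mathbf u)}+4\qquad\text{for every }\mathbf u\in\{0,1\}^n.\tag{1}$$

The constant cannot be less than 1, since one test is needed even as $\mu\to0$. Some bound on the priors is also necessary: when all $p_i=0.4$, individual testing minimises the expected number of tests [11].

### 1.1 Existing bounds

The notes [1] divide the items into sets whose probabilities have ratio at most $C$, and search each set with a Shannon–Fano tree. If the sets have masses $P_k$, this gives

$$\mathbb ET\le\sum_k(1+P_k\log P_k)+\mu(\log C+1)-\sum_jp_j\log p_j .$$

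The notes ask whether the excess over the last term can be made $O(\mu)$.

Kealy, Johnson and Piechocki [2] obtain $H+3\mu+1+2\sqrt{\mu\log(1/2\theta)}$ after discarding items with $p_i\le\theta$. This improves the bound $2H+O(\mu)$ of Li et al. [3]. The best published bound we know is $H+3\mu+1$ for $p_i<1/2$, due to Doger and Ulukus [4]. For identical priors at most $1/2$, Aldridge [5] comes asymptotically within 5% of $H$. For the worst case over $K$ defectives, Allemann [7] improves Hwang's algorithm [6] to within $0.187K+\frac12\log K+5.5$ tests of the counting bound when $n\ge38K$.

In each of these bounds the excess is linear in the number of defectives. Under Condition 1, Theorem 1.1 makes the excess over the code length constant, and does so for every $\mathbf u$ separately.

Several ingredients are borrowed. Section 2 uses Shannon's code as a search tree, as in [1–4], and returns inconclusive items to the population, as in [6]. Tests that combine parts of two contaminated sets appear in Chang and Hwang [8], and overlapping positive sets appear in [7]. Lemmas 1.1 and 1.2 are forms of the standard exponential potential argument, as in [9].

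### 1.2 Counting the loss

A test whose observed outcome had conditional probability $q$ *loses* $1+\log q$. The quantity $T(\mathbf u)-\log(1/P(\mathbf u))$ is the sum of these losses, so we need very nearly balanced tests along every path. There are three obstacles.

- A set we wish to test may have probability far below $1/2$. Section 3 tops it up with other items.
- Suppose all we know about two equally likely items is that at least one is defective. Each is then defective with probability above $1/2$, so no test touching them is balanced. Section 4 makes this situation rare.
- Adding an item changes the probability of a test by a step that does not shrink as $n$ grows. Section 5 produces finer steps.

We append an infinite list of *phantom* items. They are non-defective and are left out of the physical tests. The algorithm nevertheless computes as if each were defective independently with probability $\frac14\min_ip_i$.

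The algorithm consists of several *routines*. At any time an item is *classified*, *held* by one routine, *fresh*, or *set aside*. The outcomes so far say nothing about fresh or set-aside items. Fresh and held items are called *live*.

For a power of two $p$, *class $p$* consists of the real items with $p/2<p_i\le p$. Throughout, $p$ denotes the largest class with a live item, and $\lambda=\ln(1/p)$. Asymptotic notation refers to $p\to0$ and is uniform in everything else.

**Definition 1.2** (Questions and Loss). *Some routines are* servers. *A routine may submit a* question *$(A,\alpha)$ to a server, where $0<\alpha\le0.41$. It pays the server's* fee *and is told whether $A$ is contaminated. The* declared length *of the answer is $\log(1/\alpha)$ if it is positive and $\log(1/(1-\alpha))$ otherwise. A routine* gains *$\log(1/q)$ on learning an event of conditional probability $q$ about its own items. Its* loss *is*

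$$\begin{aligned}&\text{tests performed}+\text{fees paid}+\text{declared lengths received}\\&\quad-\text{declared lengths given}-\text{gains}+5\,(\text{mass it sets aside}).\end{aligned}$$

Let $\mathcal K$ be the event described by the first $t$ test outcomes. Routines hold disjoint sets of independent items, so their gains sum to $\log(1/\mathbb P(\mathcal K))$. Declared lengths cancel. Hence, whenever no submitted question is awaiting its answer,

$$t+\log\mathbb P(\mathcal K)+5\,(\text{mass set aside})=\sum_{\text{routines}}(\text{loss}-\text{fees received}).\tag{2}$$

A server treats the answer $x$ to $(A,\alpha)$ as an independent bit with $\mathbb P(x=1)=\alpha$. This is only a rule for computing, and all bounds hold for both values of $x$. Unless stated otherwise, a routine declares $\alpha$ to be the conditional probability that $A$ is contaminated.

Our servers always end up knowing $x$ together with an event about their own items. By the chain rule, the loss in answering is then the sum of the losses of the tests, plus fees and the set-aside term.

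The next two lemmas let us pay for rare expensive events at roughly their expected cost.

**Lemma 1.1.** *Suppose a routine asks a bounded number of questions about its own items, each of conditional probability at most $0.4$. Let $C\in[0,0.01]$ depend on the answers. The values $\alpha$ can be chosen so that, for all answers,*

$$\text{declared lengths}-\text{gains}+C\le2\,\mathbb EC.$$

*Proof.* Let $Y$ be the conditional expectation of $2^C$ given the answers so far, and let $Y_+$ be its value after a further positive answer. For a question of probability $\pi$, declare $\alpha=\pi Y_+/Y<0.41$. The left side telescopes to $\log\mathbb E2^C\le\log(1+\mathbb EC)\le2\,\mathbb EC$. □

**Lemma 1.2.** *Let $E$ consist of a fraction $f$ of the outcome strings of length $\tau$, and let $c>0$. Each shorter string can be assigned a target in $[0.495,0.505]$ with the following property. Suppose each test is positive with conditional probability within $\eta\le0.001$ of the target given by the earlier outcomes. Then every initial run of at most $\tau$ tests loses at most*

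$$f(2^{100c}-1)+O(\tau\eta).$$

*If the $\tau$ outcomes form a string in $E$, the bound improves by $c$.*

*Proof.* Let $Y$ be the conditional expectation of $2^{100c\mathbf 1_E}$ when outcomes are fair coin tosses. Its next value is $(1+z)Y$ after a positive outcome and $(1-z)Y$ after a negative one, for some $|z|<1$. Take the target $(1-z/100)/2$.

By convexity, $1\mp z/100\le(1\pm z)^{-1/100}$. So the first $j$ tests lose at most $\frac1{100}\log(Y_0/Y_j)+O(\tau\eta)$. Finally, $Y_0=1+f(2^{100c}-1)$, $Y_j\ge1$, and $Y_\tau=2^{100c}$ on $E$. □

## 2 Shannon Tree Searching

**Definition 2.1** (Line). *A* line *is an ordered list of disjoint sets, called* atoms. *Its* position *$y$ is the index of the first contaminated atom. A* segment *is the union of the first $t$ atoms, and is contaminated exactly when $y\le t$. The probability of an atom means the probability that $y$ is its index.*

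**Lemma 2.1.** *Suppose a finite line is known to be contaminated. Give its atoms powers of two $\omega_1\ge\omega_2\ge\cdots$ with sum at most 1. Then $y$ can be found with at most $\log(1/\omega_y)$ tests on segments. In particular, if the atoms have non-increasing probabilities, $y$ can be found with loss at most 1.*

*Proof.* Consecutive intervals of lengths $\omega_j$, starting at 0, are dyadic. Bisect $[0,1]$, each time testing the atoms to the left of the midpoint and skipping any test whose outcome is known. For the last claim, round each probability down to a power of two. □

We call the last case a *Shannon search*. It applies to independent items listed in non-increasing order of $p_i$, when their first defective is known to lie in a finite interval.

**Lemma 2.2.** *A finite set of mass $M$, about which nothing is known, can be classified by tests whose losses sum to at most $1+5M$.*

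*Proof.* Compute with the priors $p_i'=4p_i/(1+3p_i)$. Test all unclassified items. If the result is positive, find the first defective by a Shannon search and repeat. On a vector $\mathbf u$ with $|\mathbf u|$ defectives, the number of tests is at most

$$\log\frac1{P'(\mathbf u)}+2|\mathbf u|+1=\log\frac1{P(\mathbf u)}+\sum_i\log(1+3p_i)+1.$$

Now use $\log(1+3p_i)\le5p_i$. □

**Condition 2.** *A finite set is* searchable *if its items have $p_i\le p$, all that is known about it is that it is contaminated, and this event has prior probability at least $p^{1/2}$.*

**Lemma 2.3.** *Let $m\ge5$ and $m^3\le p^{-1/2}$, and list a searchable set in non-increasing order of $p_i$. With loss $O(1/m)$, its first defective can be confined to a* block *of at most $3m$ consecutive items. Their probabilities of being the first defective agree within a factor $1-1/m$.*

*Proof.* Let $w_i$ be $1-4/m$ times the conditional probability that $i$ is the first defective. The $w_i$ are non-increasing and at most $m^{-3}$.

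Form blocks greedily. For a block starting at $i$, let $\omega$ be the power of two in $[mw_i,2mw_i)$. Take the longest run of total weight at most $\omega$ in which every weight is at least $(1-1/m)w_i$. This run has at most $3m$ items.

A block ended by the first restriction has weight at least $(1-1/m)\omega$. The first weights of the remaining blocks decrease by a factor of at least $1-1/m$ from one to the next, so their values $\omega$ sum to at most $2m\cdot m\cdot m^{-3}$. Hence

$$\sum\omega\le\frac{1-4/m}{1-1/m}+\frac2m\le1.$$

Apply Lemma 2.1 to the blocks. Each has probability at most $\omega/(1-4/m)$, which gives the stated loss. Items after the block that is found become fresh. □

## 3 Balancing a Question

A server answers a question by combining it with a search on a line of its own. It may also use *pads*. These are sets whose states are independent of each other, of $x$ and of $y$, each contaminated with probability at most $0.01$. Probabilities in the algorithm are conditional on the outcomes so far.

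**Algorithm 1: Carrying a question on a line**

> **Data:** A question $(A,\alpha)$, a line, and a target for each test
> **Result:** The answer $x$
>
> 1. Start the test set with $A$ if $\mathbb P(x=1)\le0.48$, and with nothing otherwise.
> 2. If pads are in use, add those used since the last negative test, and one new pad.
> 3. Add a segment that brings the probability of a positive outcome close to the target, and test.
> 4. Stop if the test is negative and $x$ is determined. Otherwise repeat.

**Lemma 3.1.** *Once the states of the pads are fixed, the outcomes amount to*

$$t<y\le t_1\quad\text{and}\quad(x=1\text{ or }y\le t_0)\tag{3}$$

*for some $t$ and $t_0\le t_1\le\infty$, together with $x=0$ if a negative test contained $A$. If every test is positive with probability in $[0.48,0.52]$, the algorithm stops within any five consecutive negative tests.*

*Proof.* A negative test raises $t$. A positive test with a contaminated pad says nothing. Any other positive test says either "$y\le t'$" or "$x=1$ or $y\le t'$". This gives (3).

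After a negative test, all pads used so far are clean. If now $\mathbb P(x=1)\le0.48$, a second negative test stops the algorithm. Otherwise put $f=\mathbb P(y>t_0)$. Then $\mathbb P(x=1)=\alpha+(1-\alpha)f$, so $f>0.11$. Each further negative test that does not stop the algorithm multiplies $f$ by at least $1/0.53$, and keeps $A$ out of the next test. Since $0.53^4<0.11$, there cannot be four of these. □

### 3.1 The first server

Server 0 stores at most one searchable set between calls. A *request* to it is either a question or a searchable set handed over to it. It can also be called with no request.

**Algorithm 2: One call to server 0**

> **Data:** At most one request, and parameters $m,\tau$
> **Result:** The answer to any question, and the first defective of each searchable set
>
> 1. Reduce the stored set and any set handed over to blocks, by Lemma 2.3.
> 2. Make a line of all fresh items, in non-increasing order of $p_i$. Carry the submitted question on it, without pads. If there is none, carry the empty set with $\alpha=0$.
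> 3. While a block has $r\ge3$ candidates, carry the question about its first $\lfloor r/3\rfloor$ candidates on the same line.
> 4. If steps 2 and 3 are unfinished after $\tau$ tests, answer the remaining questions by direct tests. If $y$ is then confined to a finite interval, find it by a Shannon search.
> 5. Finish each block with at most one direct test, and set aside its unclassified items.
> 6. If $y$ is confined to a finite interval and has not been found, store that interval. The other unclassified items of the line become fresh.

**Lemma 3.2.** *There is an absolute constant $\beta>0$ such that, with $m=\lceil p^{-\beta}\rceil$ and suitable $\tau$ and targets, the loss at any point of a call is at most $O(1/m)$. Steps 2 and 3 touch fresh items of total mass $O(\lambda)$.*

*Proof.* The questions in step 3 have probability at most $0.4$. A call has at most $Q=O(\log m)$ questions, so step 4 loses at most $Q+1$.

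Split the $\tau$ outcomes into consecutive fives. Let $E$ be the set of strings with fewer than $Q$ entirely negative fives. By Lemma 3.1, step 4 is used only on $E$. Take $\tau$ to be a large constant times $\log m$. Chernoff's bound then makes the fraction $f$ of strings in $E$ satisfy $f2^{100(Q+1)}\le1/m$. Choose $\beta$ so small that $m^3$ and $3^\tau$ are at most $p^{-1/2}$.

Use the targets of Lemma 1.2 with $c=Q+1$. The outcomes in steps 2 and 3 always have probability at least $3^{-\tau}$. Thus every atom has conditional probability at most $p3^\tau\le p^{1/2}$, and the targets can be met to this accuracy. The same lower bound shows that the newly stored set is searchable.

Steps 2–4 therefore lose $O(1/m)$, as do step 1 and the direct tests in step 5. The mass set aside is $O(mp)=O(1/m)$.

Finally, given $y>t$, the event (3) favours small $y$. So a segment has conditional probability at least the prior probability that its unclassified part is contaminated. In each test that part therefore has mass at most 1, and $\tau=O(\lambda)$. □

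We give server 0 the fee $\epsilon_0=m^{-1/2}$, which covers its loss on every request.

## 4 Searching Overlapping Sets

In Sections 4 and 5 all items come from class $p$. Section 6 checks that enough fresh ones are available. Questions go to a server with fee $\epsilon\le\epsilon_0$. Put

$$a=\lfloor\sqrt\lambda\rfloor,\quad n_0=\lceil0.01/p\rceil,\quad s=\lfloor n_0/(4a)\rfloor,\quad h=\lceil\log(1/\epsilon)\rceil,\quad\Lambda=\epsilon_0^{1/2}.$$

**Definition 4.1** (Chain). *A* chain *is a sequence of sets called* groups, *running from front to back. All that is known about it is that every group is contaminated. Neighbouring groups share $s$ items, and other pairs are disjoint. An* attempt *is a question about $n_0$ fresh items together with $s$ items lent by the back group. If it is positive, this set becomes the new back group. A group makes at most $a$ loans, always from those of its own $n_0$ items that it has not lent before.*

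Every group keeps at least $3n_0/4$ items that are never lent. These are contaminated with prior probability at least $0.003$, independently of all other groups. So dropping the requirement that one group be contaminated changes the probability of a chain by at most a constant factor. This remains true if the states of some shared items are fixed.

It follows that every item has conditional probability $O(p)$. Since $sp=o(1)$, an attempt is positive with probability between $0.004$ and $0.02$.

**Lemma 4.1.** *A group $G$ with at least one neighbour can be arranged as a line such that:*

1. *every atom has probability $\Theta(ap)$;*
2. *the first defective is a shared item with probability $O(1/a)$;*
3. *once $y$ is confined to $r$ consecutive atoms, the first defective can be found with $O(a+\log r)$ questions, each of probability at most $0.4$.*

*Proof.* Let each atom consist of $\Theta(a)$ unshared items followed by one shared item. Let $\mathcal N$ be the event that all the other groups are contaminated. The probability $w_i$ that $i$ is the first defective is proportional to

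$$p_i\prod_{j<i}(1-p_j)\;\mathbb P(\mathcal N\mid\text{items before $i$ clean, $i$ defective}).$$

The last factor varies with $i$ by at most a constant factor, so $w_i=\Theta(p)$. This gives claims 1 and 2.

Next compare an unshared item $i$ with the shared item $j$ that ends its atom. Let $G'$ be the neighbour containing $j$. Condition on the earlier shared items being clean, and on the groups other than $G$ and $G'$ being contaminated. Then $G'$ is contaminated with probability at most $n_0p+O(sp)\le0.02$, whereas it is certainly contaminated if $j$ is defective. So the last factor is at least 50 times larger for $j$ than for $i$, and $w_j\ge20w_i$.

For claim 3, ask about segments of probability in $[0.3,0.4]$ until a bounded number of atoms remain. This takes $O(1+\log r)$ questions. Then ask about the remaining items singly and in order, stopping at a positive answer and omitting the last item. An item outside the last atom has conditional probability $O(1/a)$. An unshared item in the last atom has conditional probability at most $1/21$. □

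Finding this defective *removes* $G$, and we also say that it *finishes* the line. It takes $O(\lambda)$ questions. If the defective is shared, the neighbour containing it is removed too. Unclassified items left in no group become fresh.

### 4.1 Growing, splitting and merging

Lemma 4.1 needs a neighbour, so chains must be kept from dying out. Define the *risk* of a chain as

$$\phi=\prod_G2\cdot100^{-b(G)/a},$$

where $b(G)$ is the number of loans that $G$ has left. Each factor lies in $[0.02,2]$. A chain is *sound* if $\phi\le2^{-4h}$ and it has at most $3000h$ groups.

**Algorithm 3: Growing a chain**

> **Data:** A chain of risk $\phi_0\le2^{-2h}$, whose groups we call old
> **Result:** Old groups followed by new groups, or failure
>
> 1. Make $2000h$ attempts. Before each, remove the back group for as long as the back group has no loans left.
> 2. Stop and fail if at any time $\phi>2^h\phi_0$.
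> 3. At the end, fail if the new groups alone have risk above $2^{-6h}$, or if no attempt was negative.

While $\phi<1$, a group with no loans left has a neighbour, so Lemma 4.1 applies to it.

**Lemma 4.2.** *Growth fails with probability $O(2^{-h})$. On success, the surviving old groups have risk at most $2^{h+1}\phi_0$, and there are at least $h/6$ of them.*

*Proof.* In expectation, an attempt multiplies $\phi$ by at most $100^{1/a}(1-0.98\cdot0.004)\le0.997$. A removal multiplies it by at most $\frac12+O(1/a)$ in expectation. By the maximal inequality for non-negative supermartingales, step 2 fails with probability at most $2^{-h}$.

The risk of the new groups alone also shrinks by the factor $0.997$ in expectation at each attempt, and does not grow in expectation at removals. Since $0.997^{2000h}\le2^{-8h}$, Markov's inequality handles the first failure in step 3. The second has probability at most $0.02^{2000h}$.

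After the last moment at which there is no new group, the old groups all survive and make one more loan. This bounds their risk. Their number follows because each factor is at least $0.02$. □

We use four operations. Their inputs are sound chains, and an operation fails if any growth within it fails.

- **Renew.** Grow, then remove the old groups from the front.
- **Split.** Grow, then remove the last old group, which leaves two chains. Grow the old one and remove its old groups.
- **Merge.** Make up to $2000h$ attempts that borrow from the backs of two chains at once, removing exhausted back groups as before. Stop at the first positive answer, which joins the chains. Fail if there is none, or if either risk exceeds $2^{-5h/2}$. Starting from the far end of the second chain, remove its groups and the joining group. Grow what is left and remove its old groups.
- **Seed.** Grow from the empty chain, forming the first group without a loan. In place of step 2, fail if $\phi\ge1$ at any time after the first group appears.

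After a failure the chains involved are *destroyed*. This means removing groups from the front until at most one remains, and handing that one, which is searchable, to server 0.

**Lemma 4.3.** *Each operation makes $O(h\lambda)$ requests. On success, each output has risk at most $2^{-5h}$ and consists of groups from a single growth. The questions can be declared so that:*

1. *a failed operation has loss at most $-\Lambda$;*
2. *a successful seeding has loss at most $\Lambda$;*
3. *any other successful operation has loss at most its fees plus $O(\epsilon)$.*

*Proof.* There are $O(h)$ attempts and $O(h)$ groups. Deleting a group multiplies a risk by at most 50. With Lemma 4.2, this bounds the risks of the outputs. It also shows that every growth of a non-empty chain starts with risk at most $2^{-2h}$.

During the joining attempts, $\phi\cdot100^{-j/a}$ is a supermartingale for each chain, where $j$ counts attempts. Moreover $100^{2000h/a}=2^{o(h)}$, and all attempts are negative with probability at most $0.996^{2000h}$. So renewing, splitting and merging each fail with probability $O(2^{-h})=O(\epsilon)$. In seeding, the first group has risk $0.02$, so the proof of Lemma 4.2 gives failure probability at most $0.03$.

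All fees, including those for destruction, total $O(h\lambda\epsilon+\epsilon_0)=o(\Lambda)$. Apply Lemma 1.1 with $C=2\Lambda$ on failure and $C=0$ on success. □

Thus every failure pays for a later successful seeding.

A *slot* starts with an output of these operations and supplies lines one at a time. It grows its chain and offers the old groups as lines, from the front. Each line is finished before the next is drawn. When the old groups run out, the slot grows the chain again. After a failure it seeds until it succeeds. Lines from different slots are independent.

**Lemma 4.4.** *Apart from the cost of finishing its lines, a slot loses $O(\sqrt\lambda\,\epsilon)$ per line supplied, plus $O(h\sqrt\lambda\,\epsilon)$ once.*

*Proof.* The groups involved in a growth make at most $4000h$ loans in their lifetimes. So the growth has $O(h/a)$ removals and uses $O(h+h\lambda/a)=O(h\sqrt\lambda)$ questions. On success it yields at least $h/12$ lines, since finishing a line removes at most two groups. By Lemma 4.3, failures and seedings together have non-positive loss. □

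## 5 Tuning in Rounds

Put

$$k=\lceil400\ln\lambda\rceil,\quad\zeta=5^{-k},\quad J=\lfloor\zeta^{-1/2}\rfloor,\quad N=\lceil\epsilon^{-3/5}\rceil,\quad\delta=\epsilon/\lambda,\quad\sigma=10^{-6}.$$

Note that $1/\zeta$ is polynomial in $\lambda$, whereas $1/\epsilon$ is at least exponential in $\lambda$.

The *value* of a set is $-\ln\mathbb P(\text{the set is clean})$. Values of independent sets add. We will supply pads having any requested value in $V=[20\zeta,20.5\zeta]$, up to error $\delta$.

**Lemma 5.1.** *Let $X_1,\dots,X_N$ take values in $\mathbb R\cup\{\infty\}$. Suppose the law of each, given the earlier ones, dominates $0.02$ times Lebesgue measure on $[0,1]$. With probability $1-\exp(-\Omega(N^{1/6}))$, every $z\in[0.6,0.9]$ is within $2N^{-5/3}$ of the sums of at least $2\sigma N$ disjoint triples of these variables.*

*Proof.* By the domination, we can give each index independently one of three types, with probability $1/600$ each, or no type. The typed variables are independent, uniform on $[0,1/4]$ for types 1 and 2, and uniform on $[0,1]$ for type 3. Except with probability $e^{-\Omega(N)}$, we can select $r=\lfloor N/1200\rfloor$ variables of each type. Put $\eta=N^{-5/3}$.

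By Chernoff's bound, we may assume that every interval of length $4\eta$ contains at most $N^{1/6}$ values of type 1. Fix these values. Count the pairs of types 1 and 2 whose sum lies in a given interval of length $4\eta$. This count is a sum of $r$ independent variables in $[0,N^{1/6}]$, with mean at most $16r^2\eta=\Theta(N^{1/3})$. By Chernoff's bound and a union bound over $O(1/\eta)$ intervals, we may assume that every interval of length $2\eta$ contains at most $32r^2\eta$ pair sums.

Fix $z$ and reveal the type 3 values one by one, greedily forming disjoint triples with sum within $\eta$ of $z$. Until $r/2$ triples are formed, at least $r^2/4$ pairs are unused. The next value therefore completes a triple with probability at least

$$\frac{(r^2/4)(2\eta)}{32r^2\eta}=\frac1{64}.$$

We obtain $r/128\ge2\sigma N$ triples, except with probability $e^{-\Omega(N)}$. A union bound over an $\eta$-net of values $z$ finishes the proof. □

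### 5.1 Building the pads

Draw a line from a slot. Mark off at its front $J$ consecutive runs of atoms $B_1,\dots,B_J$, called *bundles*, with $b_j=\mathbb P(y\in B_j)=(1+o(1))\zeta$.

Now ask about the union of a segment containing all the bundles and an independent set of probability $O(\zeta)$, called the *link*. Suppose this union has probability $\pi\in[0.099,0.201]$. If the answer is positive, the line becomes a *helper*. Once $B_1,\dots,B_{j-1}$ are known to be clean, $B_j$ has value

$$v_j(\pi)=-\ln\Big(1-\frac{b_j}{\pi-b_1-\dots-b_{j-1}}\Big).$$

Since $J\zeta=o(1)$, we have

$$v_j(\pi)=(1+o(1))\frac\zeta\pi,\qquad v_j'(\pi)=-(1+o(1))\frac\zeta{\pi^2}.\tag{4}$$

In particular, $B_j$ is contaminated with probability at most $11\zeta$. If it is found to be contaminated, the helper is *hit* and supplies nothing further.

A *bank* has $N$ slots, each with a line and a nominal parameter $\pi_i\in[0.1,0.2]$. It works in rounds $j=1,\dots,J$. A pad in round $j$ is the union of the $j$th bundles of three helpers that are neither hit nor already used in that round. Its *nominal value* is the sum of their values $v_j(\pi_i)$.

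The bank is *good* if, for every $j$ and every $v\in V$, its original helpers contain $2\sigma N$ disjoint triples of nominal value within $\delta/2$ of $v$. It is *used up* if it is unbuilt, is not good, has completed $J$ rounds, or has had $\sigma N$ hits. A bank that is not used up at the start of a round can supply $\lfloor\sigma N/3\rfloor$ pads in that round, for arbitrary requested values.

Once the bundles in those pads have been determined, the round is *closed* by determining the $j$th bundles of the remaining helpers that have not been hit. This is done in batches of at most $J$:

1. Draw a line from a spare slot and take a segment of probability $(100+o(1))\zeta$.
2. Ask about the union of this segment and the batch.
3. If the answer is positive, ask about each bundle, and then about the segment unless its state is implied.
4. Finish the spare line.

Because of the spare segment, each bundle in step 3 has conditional probability at most $11/99$.

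Arrange banks in a tree of height $d=\lceil2\log\delta/\log\zeta\rceil$, in which every internal bank has $R=\lceil4/\sigma\rceil$ children. There are at most $2R^d=\epsilon^{-o(1)}$ banks. The links of a bank are pads from its children, which together can supply $N$ pads in one round. Leaves use empty links.

**Algorithm 4: Rebuilding a bank**

> **Data:** A used-up bank with no undetermined bundle in use as a pad
> **Result:** A new bank in round 1
>
> 1. Ask about every undetermined bundle in the links of its helpers.
> 2. Finish its lines and draw $N$ new ones.
> 3. For each child, close its current round, if any. Rebuild the child for as long as it is used up.
> 4. Choose $\pi_1,\dots,\pi_N$. For each line $i$, ask about a segment and a link whose union has probability close to $\pi_i$.

A helper lends a bundle to at most one link at a time, and its bank is left alone until the parent is rebuilt. So different helpers in a bank are independent, and the formula for $v_j$ remains valid throughout the bank's life.

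**Lemma 5.2.** *The choices in step 4 can be made so that the new bank is good with probability $1-o(1)$, and every pad from the root has value within $\delta$ of the requested value.*

*Proof.* Atoms have probability $o(\zeta)$. So there are $t$ and $v\in V$ with $1-\mathbb P(y>t)e^{-v}=\pi_i$. Request a link of value $v$. If the children's pads have error at most $e$, the true probability of the union is within $e$ of $\pi_i$. At a leaf, a segment alone achieves this with $e=\zeta$.

By (4), the bank's own pads then have error at most $\delta/2+O(\zeta)e\le\delta/2+\sqrt\zeta\,e$. Iterating up the tree gives error at most $\delta$ at the root.

For goodness, first choose the $\pi_i$ independently and uniformly. Fix $j$. Let $X_i=(v_j(\pi_i)-6\zeta)/(3\zeta)$ if line $i$ becomes a helper, and $X_i=\infty$ otherwise. Each line becomes a helper with conditional probability at least $0.09$. So (4) gives the domination required by Lemma 5.1.

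The interval $V$ corresponds to a subinterval of $[0.6,0.9]$, and $6\zeta N^{-5/3}\le\delta/2$. A union bound over $j$ shows that the bank is good with probability $1-o(1)$. Some fixed choice of the $\pi_i$ does at least as well. □

Let $\Pi=C_1N\lambda\epsilon=o(1)$, where $C_1$ is a large constant. We charge $\Pi/J$ for each closed round, $\Pi/(\sigma N)$ for each hit, and $\Pi$ whenever a new bank is not good. Every used-up bank, except before its first build, has then collected at least $\Pi$.

**Lemma 5.3.** *Count losses together with these charges. Closing a round costs $O(\Pi/J)$. Rebuilding a bank costs at most $\Pi$, apart from the rebuilding of its children and the one-off term in Lemma 4.4.*

*Proof.* A batch is positive with probability $O(J\zeta)$. So it needs $O(1+J^2\zeta)=O(1)$ questions in expectation, and has $O(J\zeta)$ hits in expectation. Apply Lemma 1.1 with $C$ equal to these fees and hit charges. Including the spare line, a batch costs $O(\lambda\epsilon)$. There are $O(N/J)$ batches, which proves the first claim.

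In step 1 of Algorithm 4, each bundle has conditional probability $O(\zeta)$. Indeed, if its helper was hit, nothing is known about the link. Otherwise, what is known about the helper has probability at least $0.09$ whatever the states of the link's bundles. By Lemma 1.1, step 1 costs $O(N\epsilon+\zeta\Pi)$.

Step 2 costs $O(N\lambda\epsilon)$, and the closings in step 3 cost $O(\Pi/J)$. By Lemmas 1.1 and 5.2, step 4 costs $N\epsilon+o(\Pi)$. The total is $O(N\lambda\epsilon)+o(\Pi)$, where the first constant does not depend on $C_1$. Choose $C_1$ large. □

### 5.2 The next server

**Lemma 5.4.** *Given a server with fee $\epsilon\le\epsilon_0$, and chains for $\epsilon^{-3/5-o(1)}$ slots, one can run a new server with fee $\lambda^{-1/3}\epsilon$ such that:*

1. *each question causes $O(k)$ requests to earlier servers;*
2. *it can be shut down between questions with $\epsilon^{-3/5-o(1)}$ requests, leaving only sound chains;*
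3. *its total loss, including shutdown, exceeds the fees it receives by at most $\epsilon^{2/5-o(1)}$.*

*Proof.* The server owns the tree of banks, the spare slot, and one more slot whose line carries questions. Put $g=\zeta^2$. Between questions, the carrying line is replaced if some atom has conditional probability above $g^2$. The root's round is closed if fewer than $k$ pads remain in it, and the root is then rebuilt for as long as it is used up.

All this upkeep, including the first build, is done one request at a time. If a question arrives while upkeep is due, the server makes the next upkeep request and passes the question unchanged to the given server. This adds $\epsilon$ to the cost of each upkeep request, which changes only the constants in the lemmas above.

*Answering a question.* When no upkeep is due, combine the atoms of the carrying line into consecutive cells of probability between $g$ and $3g$. Run Algorithm 1 for at most $k$ tests, with segments made of whole cells and pads from the root.

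The outcomes so far have probability at least $3^{-k}$. So each cell has conditional probability $o(\zeta)$, and the earlier pads together have conditional probability $o(1)$. For each target there is therefore a segment such that a new pad with some value $v\in V$ would meet the target exactly. By Lemma 5.2, we meet it within $O(\delta)$.

*If $k$ tests do not suffice.* First ask the given server about each undetermined bundle in the pads. These bundles occur only in positive tests. So the outcomes have probability at least $3^{-k}-33k\zeta\ge4^{-k}$ under every assignment of states to them. Each of these questions therefore has probability at most $11\zeta4^k=o(1)$. Afterwards we know an event (3) of probability at least $4^{-k}$.

If $x$ is determined, we are done. If $\mathbb P(x=1)\le0.41$, ask about $A$. Otherwise consider $F=\{x=1,\ t_0<y\le t_1\}$. Its probability at the start of the question was at least $g/5$. For $\alpha\ge0.2$ this holds because $(t_0,t_1]$ contains a cell. For $\alpha<0.2$ it holds because $F$ now has conditional probability above $0.2$.

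Repeatedly ask about the longest segment of atoms that ends no later than $t_0$ and has probability at most $0.4$. While the answers are negative, all of $F$ remains possible, so atoms have conditional probability at most $5g$. Each negative answer that stops short of $t_0$ multiplies the probability of the known event by at most $0.61$.

Within $O(\log(1/g))=O(k)$ questions, one of two things happens. Either a negative answer reaches $t_0$, so that $x=1$, or a positive answer restores $\mathbb P(x=1)=\alpha$ and we ask about $A$. Whenever $k$ tests did not suffice, the carrying line is then due for replacement.

*The loss per question.* The fallback just described costs at most $c=O(k\lambda\epsilon)$, including the new line and up to $3k$ hit charges. It occurs only if the $k$ outcomes contain no five consecutive negatives. Such strings form a fraction at most $(31/32)^{\lfloor k/5\rfloor}\le\lambda^{-2}$. With the targets of Lemma 1.2, the tests and the fallback together cost $O(k\epsilon/\lambda)$.

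A question answered without the fallback multiplies atom probabilities by at most $3^k$. So a line replaced because of a large atom has served $\Omega(\lambda/k)$ questions, and it has $O(g^{-2})$ atoms left. By Lemmas 4.1 and 4.4, replacing it costs $O(\sqrt\lambda\,\epsilon)$. This is $O(k\epsilon/\sqrt\lambda)$ per question.

A round of the root serves $\Omega(N/k)$ questions, so closing it costs $O(k\lambda\epsilon/J)$ per question. By Lemma 5.3, the charges pay for all rebuilds except each bank's first. The three costs per question sum to less than $\lambda^{-1/3}\epsilon$.

*Shutting down.* Complete the chain operation, batch, or step 1 or 4 of Algorithm 4 that is in progress, if any. Determine all links from the root downwards, finish all lines, and remove all old groups. This takes $O(h\lambda)$ requests per slot. Shutdown, the first builds and the one-off costs of the slots together cost $\epsilon^{2/5-o(1)}$. □

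## 6 Counting All the Tests

Put $\epsilon_\ell=\epsilon_0\lambda^{-\ell/3}$ and $M_\ell=\epsilon_\ell^{-2/3}$, and let $M$ be the live mass of class $p$. Server $\ell+1$ is built from server $\ell$ by Lemma 5.4 and has fee $\epsilon_{\ell+1}$. A controlling routine holds one *master* chain, initially empty.

**Algorithm 5: Phase $\ell$**

> **Data:** Servers $0,\dots,\ell$, of which server $\ell$ is used for all chain operations
> **Result:** $M<M_{\ell-1}$, or $M<M_0$ if $\ell=0$
>
> 1. If $M\ge M_\ell$:
>    - While $M\ge M_\ell$ and server $\ell+1$ needs more chains, split one off the master, or seed the master if it is empty.
>    - If still $M\ge M_\ell$, start server $\ell+1$, run Phase $\ell+1$, and shut that server down.
>    - Merge that server's chains into the master one at a time. If the master is empty, the next chain takes its place.
> 2. If $\ell\ge1$: while $M\ge M_{\ell-1}$, renew the master, or seed it if it is empty.

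**Lemma 6.1.** *Suppose $M\ge M_0$. Phase 0, followed by destruction of the master, terminates without exhausting the fresh items of class $p$. It adds $O(\epsilon_0^{1/4})$ to the right side of (2).*

*Proof.* The recursion is finite because $M_\ell\to\infty$. The loops are finite because every chain operation classifies an item.

By Lemmas 3.2 and 5.4, one request to server $\ell+1$ or below takes fresh mass at most $O(k)^{\ell+1}\lambda=\epsilon_\ell^{-o(1)}$. While no higher server has chains, the held mass is at most $\epsilon_\ell^{-3/5-o(1)}=o(M_\ell)$. So $M$ falls by $o(M_\ell)$ during any one chain operation in step 1 of Phase $\ell$ or step 2 of Phase $\ell+1$. The same is true of the whole shutdown and merging in Phase $\ell$.

Since $M_{\ell+1}\ge2M_\ell$, downward induction on $\ell$ shows that step 1, if entered, keeps $M\ge M_\ell/2$ and ends with $M<M_\ell$. Thus enough fresh items are always available.

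It also follows that step 2 performs at least one operation when $\ell\ge1$. So the master is always empty or an output of the current or an adjacent phase. The values of $h$ in adjacent phases have ratio at most $5/4$. By Lemma 4.3, every input chain is therefore sound.

Each successful seeding of the master is paid for by an earlier failure, except the first, which costs at most $\Lambda$. In Phase $\ell$, the successful splits and merges and the excess loss of server $\ell+1$ total $\epsilon_\ell^{2/5-o(1)}$.

Step 2 starts with $M<M_\ell$. Each successful renewal includes a negative attempt, which clears mass at least $0.005$. So these renewals cost $O(M_\ell h\lambda\epsilon_\ell)=\epsilon_\ell^{1/3-o(1)}$. Summing over $\ell$ gives $O(\epsilon_0^{1/4})$. □

*Proof of Theorem 1.1.* Treat the classes in decreasing order. For each, first apply Lemma 6.1 if $M\ge M_0$. Then call server 0 with no request until the class has no live item.

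In each of these calls, lower the target of the first test in step 2 of Algorithm 2 by $\epsilon_0$. If that test is positive, the call loses at most $O(1/m)-\epsilon_0\le0$. If it is negative, the call loses $O(\epsilon_0)$, and the test clears mass at least $0.49$ from the front of the fresh list. The call then either reduces $M$ by $0.49$ or finishes the class. So at most $3M_0+1$ of these calls have positive loss.

Each class therefore contributes $O(\epsilon_0^{1/4})=O(p^{\beta/8})$ to (2). Summing over classes, the right side of (2) is at most $\Delta=O(p_0^{\beta/8})$ throughout these calls.

Stop as soon as no real item is live, or a negative test has contained a phantom. This happens in finite time, because every completed call classifies an item.

Until a negative test contains a phantom, phantoms appear only in positive tests. A real vector that is consistent with the outcomes when the phantoms are clean is then consistent with them for all phantom states. So the set $\mathcal K^*$ of such real vectors has $P(\mathcal K^*)\le\mathbb P(\mathcal K)$. The last test adds one to $t$ and can only shrink $\mathcal K^*$. At the stop, therefore,

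$$t+\log P(\mathcal K^*)+5\,(\text{mass set aside})\le1+\Delta.$$

Consider where a negative test containing a phantom can occur. It cannot occur in a search of a contaminated set, because the real defective precedes all phantoms. It cannot occur during Phase 0, by Lemma 6.1. So it occurs in step 2 or 3 of a call with no request, and it clears every real item on that call's line.

What remains is the set-aside items and at most one block. The block contains a real defective, so by Lemma 2.3 it contains no phantom. All that is known about it is that its first defective lies in an interval. Find this defective by a Shannon search, losing at most 1, and set aside the rest of the block, which has mass $O(mp)$.

Finally, classify all set-aside items by Lemma 2.2. The term $5\,(\text{mass set aside})$ cancels, and we obtain

$$T(\mathbf u)\le\log\frac1{P(\mathbf u)}+3+O(p_0^{\beta/8}).$$

This gives (1) when $p_0$ is small enough. □

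Taking expectations, and using the source coding bound, gives the improvement on [1, 2, 4].

**Corollary 6.1.** *For $p_0$-small priors, $H\le\mathbb ET\le H+4$.*

**Corollary 6.2.** *Suppose the priors are $p_0$-small and some algorithm using $t$ tests succeeds with probability $\rho$. For every integer $j\ge0$, the algorithm of Theorem 1.1, stopped after $t+j+4$ tests, succeeds with probability at least $\rho-2^{-j}$.*

*Proof.* By [10, Theorem 4.4], $\rho$ is at most the sum of the $2^t$ largest values of $P(\mathbf u)$. Those below $2^{-t-j}$ contribute at most $2^{-j}$. By (1), the other vectors are identified within $t+j+4$ tests. □

**Example 6.1.** *Let $1\le K\le p_0n$ and take every $p_i=K/n$. Any $\mathbf u$ with at most $K$ defectives has $\log(1/P(\mathbf u))\le H$. The standard estimate $\binom nK\ge2^H/\sqrt{8K(1-K/n)}$ [12, Chapter 10, Lemma 7] then gives the worst-case bound*

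$$T(\mathbf u)\le\log\binom nK+\tfrac12\log K+5.5 .$$

*In this range, the term linear in $K$ in [6, 7] is not needed.*

As $p_0\to0$, the best additive constant in (1) tends to a limit between 1 and 3. What is this limit, and how large can $p_0$ be if the excess is to stay bounded?
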